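# The Exact Cost of Non-Lipschitz Levels in Stochastic Multilevel Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A composition of $T$ smooth and Lipschitz functions, each observed with bounded variance, can be optimized to $\epsilon$-stationarity with $\mathcal O(\epsilon^{-4})$ samples. The single-level problem has the same rate without Lipschitz continuity. We show that for $T\ge2$ this assumption cannot be dropped at any level, and we determine what dropping it costs. Our setting has fixed depth, unrestricted dimension, a bounded initial gap, and levels whose values and Jacobians are bounded at the origin. If the levels are merely smooth, the minimax sample complexity is $\Theta(\epsilon^{-(3\cdot2^T-2)})$. If the composite objective is also required to be smooth, it is $\Theta(\epsilon^{-2^{T+1}})$. More generally, we find the exact exponent when the Jacobian of level $i$ may grow like $\|u\|^{\gamma_i}$, for any $\gamma_1,\dots,\gamma_T\in[0,1]$. The lower bounds hold for all randomized algorithms. A normalized method with level-dependent momentum matches them without logarithmic factors.

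## 1 Introduction

We consider the stochastic multi-level problem
$$\min_x F(x)=f_T\circ\cdots\circ f_1(x).$$
Each level is smooth, may be non-convex, and is accessible only through unbiased estimates of its value and Jacobian. The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

Early guarantees for this problem had the depth in the exponent of $\epsilon$ (Yang et al., 2019), and later work removed it. Most recently, Jiang et al. (2026) asked whether the single-level rate $\mathcal O(\epsilon^{-4})$ is attainable without average smoothness, which single-level methods do not need. They showed that momentum methods attain it.

One difference from the single-level theory remains: every level must be globally Lipschitz. This excludes quadratic levels, including the variance level in their portfolio experiment. We therefore ask: *Does the level-independent rate survive under smoothness alone, and if not, what replaces it?*

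It does not survive. An algorithm can be forced to travel a distance of order $1/\epsilon$ before it reaches any stationary point. Each smooth level can square that distance, and the resulting Jacobians magnify the noise of the other levels. Our contributions, for fixed $T\ge2$ and unrestricted dimension, are as follows.

- For smooth levels normalized at the origin, the optimal exponent of $1/\epsilon$ is $3\cdot2^T-2$. It equals $10$ for two levels and $22$ for three.
- The growth persists when $F$ itself has a Lipschitz gradient. The optimal exponent is then $2^{T+1}$.
- In both settings we find the exponent for every profile $\gamma\in[0,1]^T$ of Jacobian growth. It equals $4$ exactly when every level is Lipschitz.
- For smooth objectives and some profiles, the exponent is determined by the noise in the inner values. The corresponding lower bound uses an interaction between two levels.

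## 2 Related Work

### 2.1 Upper Bounds for Multi-level Optimization

Yang et al. (2019) obtained $\mathcal O(\epsilon^{-(7+T)/2})$. Under regularity assumptions on individual samples, Chen et al. (2021) obtained $\mathcal O(\epsilon^{-4})$ and Zhang and Xiao (2021) obtained $\mathcal O(\epsilon^{-3})$. Ruszczyński (2021) and Balasubramanian et al. (2022) used linearized value estimators to derive $\mathcal O(\epsilon^{-4})$. Jiang et al. (2026) dispute a step in the latter analysis and prove this rate using either mini-batches or clipping. These results assume Lipschitz levels or a compact domain. Liu and Davanloo Tajbakhsh (2022) study a different relaxation, relative smoothness.

Our algorithm combines known ingredients. Clipping a linearized value estimator follows Jiang et al. (2026), and normalized momentum follows Cutkosky and Mehta (2020). Evaluating a derivative at a random point of a segment, to estimate an increment without bias, appears in Zhang et al. (2020) and Cutkosky et al. (2023). Chayti and Fakhouri (2026) apply momentum to a Jacobian tracker.

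### 2.2 Lower Bounds

The optimality claim of Jiang et al. (2026) rests on the single-level $\Omega(\epsilon^{-4})$ bound of Arjevani et al. (2023). We use the Bernoulli oracle from that work, the chain function of Carmon et al. (2020), and hidden random directions as in Woodworth and Srebro (2016). Forcing an algorithm far from its starting point has been used for single-level problems whose variance grows with distance (Fazla et al., 2026). Hiding progress behind an inner oracle appears in bilevel lower bounds (Kwon et al., 2024; Gu et al., 2026). Zhang and Lan (2020) prove lower bounds for convex nested problems. We know of no earlier lower bound for the present oracle model in which the exponent grows with the number of smooth levels.

## 3 Momentum Method for Levels with Growing Jacobians

### 3.1 Assumptions

An algorithm starts at $x^1=0$. A query specifies a level $i$ and any point $u$. It returns estimates $f_i(u;\xi)$ and $\nabla f_i(u;\xi)$ computed from a fresh independent sample $\xi$. Here $\nabla f_i$ denotes the Jacobian, and unmarked matrix norms are operator norms.

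**Assumption 3.1.** $F(0)-\inf F\le\Delta$.

**Assumption 3.2.** Each $\nabla f_i$ is $L_J$-Lipschitz. For given $\gamma_i\in[0,1]$,
$$\|f_i(0)\|\le L_f,\qquad \|\nabla f_i(u)\|\le L_f(1+\|u\|)^{\gamma_i}\quad\text{for all }u.$$

**Remark:** The case $\gamma_i=0$ is the usual Lipschitz condition. The case $\gamma_i=1$ only normalizes a smooth level at the origin, since smoothness already gives $\|\nabla f_i(u)\|\le\|\nabla f_i(0)\|+L_J\|u\|$.

**Assumption 3.3.** Both estimates are unbiased, and
$$\mathbb E\|f_i(u;\xi)-f_i(u)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla f_i(u;\xi)-\nabla f_i(u)\|_{\mathrm F}^2\le\sigma^2.$$

We study the problem both with and without the next condition.

**Assumption 3.4 (optional).** $\nabla F$ is $L$-Lipschitz.

Throughout, $T\ge2$, the $\gamma_i$, and the positive numbers $\Delta,L_f,L_J,\sigma,L$ are fixed. Asymptotic notation hides dependence on them, but never on the dimensions.

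Define
$$\pi_0=1,\qquad \pi_i=(1+\gamma_i)\pi_{i-1},\qquad \nu_j=\pi_T-\gamma_j\pi_{j-1},\qquad \lambda_j=\pi_{j-1}+\nu_j.$$
Put $\kappa=2$ if Assumption 3.4 is imposed, and $\kappa=\max_j\lambda_j$ otherwise. The optimal exponent will be $\rho=\max\{\rho_J,\rho_V\}$, where
$$\rho_J=\max_j\big\{\min(\lambda_j,\kappa)+2\nu_j\big\},\qquad
\rho_V=\max_{i<j}\big\{\min(\pi_{i-1},\kappa)+2(\lambda_j-\pi_i)\big\}.\tag{1}$$

**Remark:** Each term counts how often a quantity must be re-estimated and how many samples one estimate costs. The Jacobian of level $j$ is needed to accuracy $\epsilon^{\nu_j}$. To locate the input of level $j$ that accurately, the value of level $i<j$ is needed to accuracy $\epsilon^{\lambda_j-\pi_i}$.

Since $\pi_T\ge\pi_j$, we have
$$1\le\pi_{j-1}\le\nu_j,\qquad 2\le\lambda_j\le2\nu_j,\qquad \rho_J\ge2\kappa.\tag{2}$$
The last inequality follows by taking the $j$ with the largest $\lambda_j$.

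### 3.2 The Proposed Method

For the upper bound we may assume $L_f\ge1$. Given a radius $R\ge1$, set
$$C_0=R,\qquad G_i=L_f(1+C_{i-1})^{\gamma_i},\qquad C_i=G_i(1+C_{i-1}).$$
On the ball $\|u\|\le C_{i-1}$ we have $\|\nabla f_i(u)\|\le G_i$ and $\|f_i(u)\|\le C_i$. Moreover, $C_i=\Theta(R^{\pi_i})$. Let $\operatorname{Clip}_C$ be the projection onto the centered ball of radius $C$. Choose
$$K=\lceil R^\kappa\rceil,\quad B=\lceil R^{\rho-\kappa}\rceil,\quad \eta=\frac RK,\quad
\alpha_i=\min\{1,R^{\lambda_i-\kappa}\},\quad \beta_i=\min\Big\{1,\frac{C_{i-1}}K\Big\}.$$
By (2), $B\ge K$.

**Algorithm 1.** For $k=1,\dots,K$, set $u_0^k=x^k$ and perform the following steps.

1. If $k=1$, then for $i=1,\dots,T$ query level $i$ at $u_{i-1}^1$ a total of $KB$ times. Let $u_i^1$ be the mean value clipped at $C_i$, and let $J_i^1$ be the mean Jacobian.
2. If $k>1$, then for $i=1,\dots,T$:
   - Put $D=u_{i-1}^k-u_{i-1}^{k-1}$. Let $\beta=\beta_i$ if $\|D\|\le1$, and $\beta=1$ otherwise.
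   - Average $B$ queries at $u_{i-1}^k$ to obtain a value $\hat f$ and a Jacobian $\hat J$.
   - Average the Jacobians from $B$ queries at independent uniform points of the segment $[u_{i-1}^{k-1},u_{i-1}^k]$ to obtain $\tilde J$.
   - Update
$$u_i^k=\operatorname{Clip}_{C_i}\big[\beta\hat f+(1-\beta)(u_i^{k-1}+\tilde JD)\big],\qquad
J_i^k=(1-\alpha_i)J_i^{k-1}+\alpha_i\hat J.$$
3. Set $v^k=(J_T^k\cdots J_1^k)^\top$ and $x^{k+1}=x^k-\eta v^k/\|v^k\|$, with $0/0=0$.

The output is a uniformly random element of $x^1,\dots,x^K$. All iterates satisfy $\|x^k\|\le R$, so the clipping radii are valid without any assumption on the trajectory.

We first control the value estimators. Define
$$\Gamma_i=\max_k\mathbb E\|u_i^k-f_i(u_{i-1}^k)\|^2,\qquad
\Lambda_i=\max_{k\ge2}\mathbb E\|u_i^k-u_i^{k-1}\|^2.$$

**Lemma 3.5.** For every level, $\Gamma_i=\mathcal O(\beta_i/B)$ and $\Lambda_i=\mathcal O(C_i^2/K^2)$.

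Next we compare each Jacobian estimator with the Jacobian at the exact input. Write $y_i^k=f_i\circ\cdots\circ f_1(x^k)$ and $y_0^k=x^k$.

**Lemma 3.6.** For all $j$ and $k$, $\ \mathbb E\|J_j^k-\nabla f_j(y_{j-1}^k)\|=\mathcal O(R^{-\nu_j})$.

**Theorem 3.7.** Suppose Assumptions 3.1–3.3 hold, with or without Assumption 3.4, and define $\kappa,\rho$ accordingly. Algorithm 1 satisfies
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|=\mathcal O(1/R).$$
Hence it finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-\rho})$ queries in $\mathcal O(\epsilon^{-\kappa})$ adaptive rounds.

**Remark:** If the values are exact, taking $\beta_i=1$ gives $\Gamma_i=0$, and the same proof gives $\mathcal O(\epsilon^{-\rho_J})$. Thus $\rho_V$ matters only when the inner values are noisy.

## 4 Matching Lower Bounds

We place a standard hard function far from the origin and write it as a composition in two ways. The first yields $\rho_J$, and the second yields $\rho_V$.

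### 4.1 The Hard Objective

For $z\in\mathbb R^Q$, with the convention $z_0=1$, let
$$H(z)=\sum_{n=1}^Q\big[\Psi(-z_{n-1})\Phi(-z_n)-\Psi(z_{n-1})\Phi(z_n)\big].$$
Here $\Psi(t)=0$ for $t\le\frac12$, $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>\frac12$, and $\Phi(t)=\sqrt e\int_{-\infty}^te^{-a^2/2}\,da$. Put $\operatorname{prog}(z)=\max\{n\ge0:|z_n|>\frac14\}$.

**Lemma 4.1** (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2). The gradient of $H$ is $152$-Lipschitz, and $\|\nabla H(z)\|_\infty\le23$. We have $\partial_nH(z)=0$ for $n>\operatorname{prog}(z)+1$. If $|z_Q|\le1$, then $\|\nabla H(z)\|>1$.

The formula for $H$ also gives $|H|\le12Q$. Since $t\Psi'(t)$ and $t\Phi'(t)$ are bounded, $|\langle\nabla H(z),z\rangle|\le c_HQ$ for an absolute constant $c_H$.

Fix a smooth even cutoff $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix a unit vector $\mathbf e\in\mathbb R^d$. Let $A\in\mathbb R^{d\times Q}$ have orthonormal columns $a_1,\dots,a_Q$, which will be hidden from the algorithm. For a large absolute constant $c_0$, set
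$$s=11\epsilon,\qquad R=\Delta/s,\qquad r=c_0Q,\qquad b_0=R/(4r).$$
With $X=(x-R\mathbf e)/b_0$, define
$$F(x)=sb_0\,\zeta(\|X\|/r)\,H(A^\top X)+W(x),\qquad
W(x)=\frac{sb_0}2\Big(\sqrt{r^2+\|X\|^2}-\sqrt{17}\,r\Big).\tag{3}$$
The term $W$ is a shallow cone that leads from the origin to the chain.

**Lemma 4.2.** The function $F$ attains its minimum, satisfies Assumption 3.1, and has $\|\nabla^2F\|=\mathcal O(Q/R^2)$. Moreover, $\|\nabla F(x)\|\ge s/5$ unless $\|X\|\le r/2$ and $|\langle a_Q,X\rangle|>1$.

### 4.2 Two Factorizations

For a small constant $\theta>0$, set
$$R_0=R,\qquad g_l=\theta R_{l-1}^{\gamma_l},\qquad R_l=g_lR_{l-1},\qquad b_l=R_l/(4r).$$
Thus $R_l=\Theta(R^{\pi_l})$. On states $v=(x,y,t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, define the amplifier
$$m_l(v)=g_l\big(1-\zeta(2\|v\|/R_{l-1})\big)v.$$
It vanishes for $\|v\|\le R_{l-1}/4$ and multiplies by $g_l$ for $\|v\|\ge R_{l-1}/2$.

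Let $\phi_l=m_l+h_l$, where the perturbations $h_l$ are specified below. One additional coordinate carries the cone:
$$f_1(x)=\big(\phi_1(x,0,0),\ \theta^{1-T}W(x)\big),\qquad f_l(v,w)=\big(\phi_l(v),\ \theta w\big)\quad(1<l<T),$$
$$f_T(v,w)=[\phi_T(v)]_{\rm last}+\theta w.$$
At an input $(x,y,t)$ of $\phi_l$, we use the local coordinates
$$X=\frac{x-R_{l-1}\mathbf e}{b_{l-1}},\qquad Y=\frac y{b_{l-1}},\qquad z=A^\top X,\qquad z'=A^\top Y.$$
Fix a level $j$, and put $\tau=\Delta g_j/R_T=\Theta(R^{-\nu_j})$. Let $\delta>0$ be another small constant. Each query draws a coin $\xi\sim\operatorname{Bernoulli}(p)$. Perturbations not listed below are zero, and oracle outputs not mentioned are exact.

**Instance J.** Take $Q=\lfloor\delta R^{\min(\lambda_j,\kappa)}\rfloor$ and
$$h_j=\big(0,\ 0,\ \tau b_{j-1}\,\zeta(\|X\|/r)\,H(z)\big).$$
Its Jacobian contains the sum $\tau\zeta(\|X\|/r)\sum_n\partial_nH(z)\,a_n^\top$. The oracle multiplies the term $n=\operatorname{prog}(z)+1$, if it exists, by $\xi/p$.

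**Instance V.** Fix also a level $i<j$. Take $Q=\lfloor\delta R^{\min(\pi_{i-1},\kappa)}\rfloor$ and $\omega=QR^{-\lambda_j}/\delta$. Define
$$h_i=\Big(0,\ \ b_i\omega\,\zeta\big(\|X\|/(2r)\big)\sum_{n=1}^Q\big(1-\zeta(2z_{n-1})\big)a_n,\ \ 0\Big),$$
$$h_j=\big(0,\ 0,\ \tau b_{j-1}\,\zeta(\|X\|/r)\,\zeta(\|Y\|/r)\,H(\tilde z)\big),\qquad
\tilde z_n=z_n\big(1-\zeta(z_n/\omega)\,\zeta(z'_n/\omega)\big).$$
The oracle of level $i$ multiplies the term $n=\operatorname{prog}(z)+1$ of $h_i$, if it exists, by $\xi/p$. It does the same to the Jacobian of that term.

**Remark:** In Instance V, level $j$ has an exact oracle. However, it is flat along the next hidden direction until its input carries a small signal in that direction. Level $i$ produces this signal, so the flat region never appears in $F$. An algorithm encounters it because the signal is buried in noise.

**Lemma 4.3.** For small enough $\epsilon$, the composition in either instance equals the function (3).

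**Lemma 4.4.** There are constants $\theta,\delta>0$ such that, for small enough $\epsilon$, both instances satisfy Assumptions 3.1–3.3, and also Assumption 3.4 if it is imposed. One can take
$$p=\Theta(R^{-2\nu_j})\ \text{ in Instance J},\qquad p=\Theta(R^{-2(\lambda_j-\pi_i)})\ \text{ in Instance V}.$$

### 4.3 The Minimax Rates

Let $d=Qd'$. Draw each $a_n$ independently and uniformly from the unit sphere of the $n$-th block of $d'$ coordinates.

**Lemma 4.5.** Fix either instance and take $d'$ large enough. The output of any randomized algorithm with at most $Q/(4p)$ queries satisfies $\|\nabla F(\hat x)\|\ge s/5$ with probability at least $\frac12$. For Instance J, the same holds for algorithms that use an exact oracle in fewer than $Q$ rounds, under any dimension-independent bound on the queries per round.

**Theorem 4.6.** Consider the class given by Assumptions 3.1–3.3, with or without Assumption 3.4, and define $\kappa,\rho$ accordingly. There are $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Any randomized algorithm with a dimension-independent query budget that guarantees $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on this class needs at least $c\epsilon^{-\rho}$ queries. It needs at least $c\epsilon^{-\kappa}$ adaptive rounds, even with an exact oracle.

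Theorems 3.7 and 4.6 determine the complexity.

**Corollary 4.7.** In both classes, the minimax sample complexity is $\Theta(\epsilon^{-\rho})$ as $\epsilon\to0$. Moreover, $\rho=4$ if and only if every $\gamma_i=0$. Without Assumption 3.4,
$$\rho=3\pi_T+\max_j\,(1-3\gamma_j)\pi_{j-1}.$$

The table evaluates (1) in several cases.

| $(\gamma_1,\dots,\gamma_T)$ | $\rho$ without Assumption 3.4 | $\rho$ with Assumption 3.4 |
|---|---|---|
| $(0,\dots,0)$ | $4$ | $4$ |
| $(0,1)$ | $7$ | $6$ |
| $(1,0)$ | $8$ | $6$ |
| $(0,1,0)$ | $8$ | $7$ |
| $(1,\dots,1)$ | $3\cdot2^T-2$ | $2^{T+1}$ |

**Remark:** Suppose all $\gamma_i$ equal $\gamma$. Without Assumption 3.4, the hardest level switches from the last to the first at $\gamma=\frac13$:
$$\rho=\begin{cases}4(1+\gamma)^{T-1},&\gamma\le\frac13,\\[2pt] 3(1+\gamma)^T+1-3\gamma,&\gamma\ge\frac13.\end{cases}$$
With Assumption 3.4, we have $\rho_J=2(1+\gamma)^T+2-2\gamma$ and $\rho_V=4(1+\gamma)^{T-1}-1-2\gamma$. For each $\gamma\in(0,1)$, value noise therefore determines the exponent once $T$ is large. It also does so for the profile $(0,1,0)$, where $\rho_J=6$ and $\rho_V=7$.

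## 5 Conclusion

The level-independent $\mathcal O(\epsilon^{-4})$ rate requires Lipschitz continuity at every level, in the sense that allowing any positive power of Jacobian growth at one level raises the exponent. Under smoothness alone, the exponent grows exponentially with the depth, even when the objective is smooth. Level-dependent momentum attains the optimal number of queries and rounds simultaneously. Our bounds are tight in $\epsilon$ at fixed depth. We have not optimized the hidden constants, and the hard instances are high-dimensional and depend on $\epsilon$.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
- K. Balasubramanian, S. Ghadimi, A. Nguyen. Stochastic multi-level composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*, 2022.
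- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- E. M. Chayti, M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. arXiv:2605.15350, 2026.
- T. Chen, Y. Sun, W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*, 2021.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- A. Fazla et al. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026.
- Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
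- W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
- J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
- Y. Liu, S. Davanloo Tajbakhsh. Stochastic composition optimization of functions without Lipschitz continuous gradient. arXiv:2207.09364, 2022.
- A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. *SIAM J. Control Optim.*, 2021.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- S. Yang, M. Wang, E. Fang. Multilevel stochastic gradient methods for nested composition optimization. *SIAM J. Optim.*, 2019.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
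- J. Zhang, L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.
- Z. Zhang, G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.

## A Proof of Lemma 3.5

We use induction on $i$, starting from $\Lambda_0\le\eta^2=C_0^2/K^2$. Write $e^k=u_i^k-f_i(u_{i-1}^k)$. Since $\|f_i(u_{i-1}^k)\|\le C_i$, clipping cannot increase this error. In particular, $\mathbb E\|e^1\|^2\le\sigma^2/(KB)$.

For $k>1$, condition on everything that precedes the queries to level $i$ in iteration $k$. This fixes $D$, $\beta$ and $e^{k-1}$. Before clipping, the error is
$$(1-\beta)e^{k-1}+\beta\big(\hat f-f_i(u_{i-1}^k)\big)+(1-\beta)\big(\tilde JD-f_i(u_{i-1}^k)+f_i(u_{i-1}^{k-1})\big).$$
The two noise terms in large parentheses are conditionally independent and centered. For the second, this follows from
$$f_i(u_{i-1}^k)-f_i(u_{i-1}^{k-1})=\int_0^1\nabla f_i(u_{i-1}^{k-1}+tD)\,D\,dt.$$
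Their variances are at most $\sigma^2/B$ and $(\sigma^2\|D\|^2+L_J^2\|D\|^4)/B$, respectively.

If $\|D\|\le1$, then $\|D\|^4\le\|D\|^2$. If $\|D\|>1$, then $\beta=1$, and the conditional mean squared error is at most $\sigma^2/B\le\sigma^2\|D\|^2/B$. Combining the cases gives
$$\mathbb E\|e^k\|^2\le(1-\beta_i)\,\mathbb E\|e^{k-1}\|^2+\frac{\beta_i^2\sigma^2+(\sigma^2+L_J^2)\Lambda_{i-1}}B.$$
When $\beta_i<1$, the induction hypothesis gives $\Lambda_{i-1}=\mathcal O(\beta_i^2)$. Unrolling and using $\beta_i\ge1/K$ yields $\Gamma_i=\mathcal O(\beta_i/B)$. When $\beta_i=1$, we have $\Gamma_i\le\sigma^2/B$ directly.

Finally, $\|u_i^k-u_i^{k-1}\|\le G_i\|D\|+\|e^k\|+\|e^{k-1}\|$. Since $B\ge K$ and $1\le C_{i-1}\le C_i$,
$$\Lambda_i\le3G_i^2\Lambda_{i-1}+6\Gamma_i=\mathcal O\Big(\frac{C_i^2}{K^2}+\frac{C_{i-1}}{KB}\Big)=\mathcal O\Big(\frac{C_i^2}{K^2}\Big).\qquad\square$$

## B Proof of Lemma 3.6

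Put $E^k=J_j^k-\nabla f_j(u_{j-1}^k)$. Then
$$E^k=(1-\alpha_j)E^{k-1}+\alpha_j\big(\hat J-\nabla f_j(u_{j-1}^k)\big)+(1-\alpha_j)\big(\nabla f_j(u_{j-1}^{k-1})-\nabla f_j(u_{j-1}^k)\big).$$
Unroll this recursion. The middle terms are martingale differences, so their Frobenius variances add. Applying the triangle inequ to the remaining terms gives
$$\mathbb E\|E^k\|\le\frac\sigma{\sqrt{KB}}+\sigma\sqrt{\frac{\alpha_j}B}+\frac{1-\alpha_j}{\alpha_j}L_J\sqrt{\Lambda_{j-1}}.$$
By the definition of $\rho_J$, both $1/(KB)$ and $\alpha_j/B$ are at most $R^{\min(\lambda_j,\kappa)-\rho}\le R^{-2\nu_j}$. The last term vanishes if $\alpha_j=1$. Otherwise $\alpha_jK\ge R^{\lambda_j}$, and Lemma 3.5 bounds it by $\mathcal O(R^{\pi_{j-1}-\lambda_j})=\mathcal O(R^{-\nu_j})$.

It remains to bound the error in the input of level $j$. Both $u_l^k$ and $y_l^k$ lie in the ball of radius $C_l$. Hence
$$\|u_{j-1}^k-y_{j-1}^k\|\le\sum_{i<j}\Big(\prod_{i<l<j}G_l\Big)\|u_i^k-f_i(u_{i-1}^k)\|.$$
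The product is $\mathcal O(R^{\pi_{j-1}-\pi_i})$. By Lemma 3.5 and the definition of $\rho_V$,
$$\Gamma_i=\mathcal O\big(R^{\min(\pi_{i-1},\kappa)-\rho}\big)=\mathcal O\big(R^{-2(\lambda_j-\pi_i)}\big).$$
Each summand therefore has expectation $\mathcal O(R^{-\nu_j})$. Since $\nabla f_j$ is $L_J$-Lipschitz, the lemma follows. $\square$

## C Proof of Theorem 3.7

Let $P=\prod_iG_i$. Then $\|\nabla F\|\le P$ on the ball of radius $R$, and $P/G_j=\Theta(R^{\nu_j-1})$. By the chain rule, the Lipschitz constant $L_R$ of $\nabla F$ on this ball satisfies
$$L_R\le L_J\sum_j\frac P{G_j}\prod_{l<j}G_l=\mathcal O\big(R^{\max_j\lambda_j-2}\big).$$
Under Assumption 3.4 we also have $L_R\le L$. In both settings, $L_R=\mathcal O(R^{\kappa-2})$, so $\eta L_R=\mathcal O(1/R)$.

Define $S^k=\sum_j\|J_j^k-\nabla f_j(y_{j-1}^k)\|/G_j$. Lemma 3.6 gives $P\,\mathbb ES^k=\mathcal O(1/R)$. Expanding the matrix product shows that
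$$\|v^k-\nabla F(x^k)\|\le P\big(\exp(S^k)-1\big),$$
which is at most $2PS^k$ when $S^k\le1$. We claim that
$$\Big\langle\nabla F(x^k),\frac{v^k}{\|v^k\|}\Big\rangle\ge\|\nabla F(x^k)\|-4PS^k.$$
For $S^k\le1$, this follows from $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. For $S^k>1$, the left side is at least $-P$ and the right side is at most $-3P$. The argument is pointwise, so it needs no independence between the estimators of different levels.

Summing the descent inequality over $k$ and using $\eta K=R$ gives
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|\le\frac\Delta R+\frac{\eta L_R}2+4P\max_k\mathbb ES^k=\mathcal O(1/R).$$
The algorithm makes at most $3TKB=\mathcal O(R^\rho)$ queries in $TK=\mathcal O(R^\kappa)$ rounds. Take $R$ to be a large enough constant multiple of $1/\epsilon$. $\square$

## D Proof of Lemma 4.2

The first term of (3) has compact support and $W$ is coercive, so the minimum is attained. At $x=0$ we have $\|X\|=4r$, and thus $F(0)=0$. For $c_0\ge6$,
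$$F\ge-sb_0(12Q+2r)\ge-4rsb_0=-\Delta.$$

As a function of $X$, the cutoff has first and second derivatives of size $\mathcal O(1/r)$ and $\mathcal O(1/r^2)$. We also have $|H|\le12Q$, $\|\nabla H\|\le23\sqrt Q$ and $\|\nabla^2H\|\le152$. Therefore
$$\zeta(\|X\|/r)H(A^\top X)\ \text{ has gradient }\mathcal O(\sqrt Q)\text{ and Hessian }\mathcal O(1).\tag{4}$$
The function $\sqrt{r^2+\|X\|^2}$ has Hessian at most $1/r$. Hence $\|\nabla^2F\|=\mathcal O(s/b_0)=\mathcal O(Q/R^2)$.

Suppose $\|X\|\le r/2$ and $|\langle a_Q,X\rangle|\le1$. The cutoff equals one there, with zero gradient. Lemma 4.1 and $\|\nabla W\|\le s/2$ give $\|\nabla F\|\ge s/2$.

Suppose instead that $\|X\|>r/2$. The radial derivative satisfies
$$\frac1s\Big\langle\nabla F(x),\frac X{\|X\|}\Big\rangle\ge\frac1{2\sqrt5}-\frac{12Q\|\zeta'\|_\infty}r-\frac{2c_HQ}r.$$
This is at least $\frac15$ when $c_0=r/Q$ is a large enough absolute constant. $\square$

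## E Proof of Lemma 4.3

The additional coordinate contributes exactly $W(x)$. Every perturbation $h_l$ vanishes when $\|X\|\ge2r$. In particular, it vanishes when the first component of its input has norm at most $R_{l-1}/2$.

Suppose $\|x\|<R/2$. By induction, the state after $\phi_l$ has the form $(x_l,0,0)$ with $\|x_l\|<R_l/2$. The composition is then $W(x)$, in agreement with (3).

Suppose $\|x\|\ge R/2$. The first component after $\phi_l$ is $(R_l/R)x$, and every amplifier acts linearly. Linear amplification preserves the local coordinates $X$ and $Y$. The scalar added at level $j$ is multiplied by $R_T/R_j$, and
$$\tau b_{j-1}\frac{R_T}{R_j}=\frac\Delta{4r}=sb_0.$$
This proves the claim for Instance J.

For Instance V, only the case $\|X\|\le r$ needs further argument. There level $i$ produces $Y=Az'$ with
$$z_n'=\omega\big(1-\zeta(2z_{n-1})\big).$$
For small $\epsilon$ we have $\omega\le R^{\pi_{i-1}-\lambda_j}\le1/R\le\frac12$. Thus $\|Y\|\le\omega\sqrt Q\le r/2$, and the cutoff in $Y$ equals one.

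It remains to show that $H(\tilde z)=H(z)$. A coordinate changes only when $|z_n|<\omega\le\frac12$, and its absolute value cannot increase. Consequently, $\Psi(\pm\tilde z_{n-1})=\Psi(\pm z_{n-1})$ for every $n$. If both of these vanish, the $n$-th summand of $H$ is zero at both points. Otherwise $|z_{n-1}|>\frac12$, which gives $z_n'=\omega$ and hence $\tilde z_n=z_n$. The summands agree in this case too. $\square$

## F Proof of Lemma 4.4

We choose $\theta$ first, then $\delta$, and finally take $\epsilon$ small. All levels vanish at the origin.

**Amplifiers.** The map $v\mapsto(1-\zeta(2\|v\|))v$ has first and second derivatives bounded by an absolute constant $c$. The Jacobian of $m_l$ is nonzero only when $\|v\|\ge R_{l-1}/4$. Once $R_{l-1}\ge1$, it follows that
$$\|\nabla m_l(v)\|\le4c\theta(1+\|v\|)^{\gamma_l},\qquad
\|\nabla^2m_l(v)\|\le c\theta R_{l-1}^{\gamma_l-1}\le c\theta.$$
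Choose $\theta$ so that the amplifiers and the maps $w\mapsto\theta w$ use at most half of each bound in Assumption 3.2. The first two derivatives of $\theta^{1-T}W$ tend to zero with $\epsilon$. It remains to make the derivatives of the perturbations small.

In both instances, $Q\le\delta R^{\lambda_j}$. By (2), with constants independent of $\delta$,
$$\tau\sqrt Q=\mathcal O\big(\sqrt\delta\,R^{\lambda_j/2-\nu_j}\big)=\mathcal O(\sqrt\delta),\qquad
\frac\tau{b_{j-1}}=\Theta\big(QR^{-\lambda_j}\big).\tag{5}$$

**Instance J.** By (4) and (5), the first two derivatives of $h_j$ are $\mathcal O(\sqrt\delta)$ and $\mathcal O(\delta)$. The oracle error lies in a single row of the Jacobian and has variance at most $(23\tau)^2/p$. We take $p=(23\tau/\sigma)^2$, which is at most one for small $\epsilon$.

**Instance V, level $j$.** Each $\tilde z_n$ depends only on $(z_n,z_n')$. Its first derivatives are $\mathcal O(1)$, and its second derivatives are $\mathcal O(1/\omega)$. Since $\|\nabla H\|_\infty\le23$, the function $H(\tilde z)$ has gradient $\mathcal O(\sqrt Q)$ and Hessian $\mathcal O(1/\omega)$ in $(X,Y)$. As in (4), the cutoffs preserve these bounds. By (5), the first two derivatives of $h_j$ are
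$$\mathcal O(\sqrt\delta)\qquad\text{and}\qquad\mathcal O\Big(\frac\tau{b_{j-1}\omega}\Big)=\mathcal O(\delta).$$

**Instance V, level $i$.** With $\delta$ fixed,
$$b_i\omega=\Theta\big(R^{\pi_i-\lambda_j}\big),\qquad b_{i-1}=\Theta\big(R^{\pi_{i-1}}/Q\big)=\Omega(1).$$
The first quantity tends to zero because $\lambda_j-\pi_i\ge\nu_j\ge1$.

The sum in $h_i$ has norm at most $\sqrt Q\le r$. Its first two derivatives in $X$ have operator norm $\mathcal O(1)$, because different summands read and write different orthogonal directions. Hence the first two derivatives of $h_i$ are $\mathcal O(b_i\omega)$, which tends to zero.

The single randomized term has value and rank-one Jacobian of norm $\mathcal O(b_i\omega)$. Both variances are therefore $\mathcal O(b_i^2\omega^2/p)$. They are at most $\sigma^2$ for a suitable $p=\Theta(R^{-2(\lambda_j-\pi_i)})$.

**Objective.** Assumption 3.1 follows from Lemmas 4.2 and 4.3. If Assumption 3.4 is imposed, then $\kappa=2$ and $Q\le\delta R^2$. Lemma 4.2 gives $\|\nabla^2F\|=\mathcal O(\delta)$, which is at most $L$ for small $\delta$. $\square$

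## G Proof of Lemma 4.5

Put $\omega_0=\frac14$ in Instance J and $\omega_0=\omega/2\le\frac14$ in Instance V. The *probes* of a query are those of its local vectors $X,Y$ that have norm at most $2r$. Because of the cutoffs, these are the only vectors whose inner products with the $a_n$ can enter the response.

Both instances have the following property.

> Suppose every probe of a query has inner product at most $\omega_0$ in absolute value with every $a_n$, $n>N$. Then the response is a function of the query, its coin $\xi$, the inner products of its probes with all the $a_n$, and the vectors $a_n$ with $n\le N+\xi$.

For Instance J, this follows from Lemma 4.1 and the definition of the oracle. At level $i$ of Instance V, the summands with $n>\operatorname{prog}(z)+1$ vanish together with their derivatives, and the summand $\operatorname{prog}(z)+1$ is removed when $\xi=0$. At level $j$ of Instance V, both partial derivatives of $\tilde z_n$ vanish when $|z_n|,|z_n'|\le\omega/2$.

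Let $M$ be the query budget, and treat the output as query $M+1$, made at level 1. Fix the algorithm's random seed and all coins. Put $N_m=\xi_1+\dots+\xi_m$. Call query $m$ a *violation* if one of its probes has inner product larger than $\omega_0$ in absolute value with some $a_n$, $n>N_{m-1}$.

Consider a censored run. Its $m$-th response uses the true inner products, but replaces $a_n$ by zero wherever it occurs as a vector with $n>N_m$. By the property above, the true and censored runs make the same queries up to and including the first violation. It suffices to bound the probability of a violation in the censored run.

Fix $n$ and condition on all other hidden vectors. The queries with $N_{m-1}<n$ depend on $a_n$ only through its inner products with earlier probes. There are at most $M'=2M+2$ such probes. Orthonormalize their $n$-th blocks in order of appearance. Given the earlier coefficients, the remaining component of $a_n$ is uniform on a sphere of radius at most one, in a space of dimension at least $d'-M'$. Each new coefficient thus has conditional second moment at most $1/(d'-M')$.

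The projection of $a_n$ onto the span of these blocks has expected squared norm at most $M'/(d'-M')$. Markov's inequality and a union bound over $n$ give
$$\Pr(\text{violation})\le Q\Big(\frac{2r}{\omega_0}\Big)^2\frac{M'}{d'-M'},$$
which is at most $\frac14$ for large $d'$.

If $M\le Q/(4p)$, then $\Pr(N_M\ge Q)\le\frac14$. So with probability at least $\frac12$, there is no violation and $N_M<Q$. On this event the output satisfies either $\|X\|>2r$ or $|\langle a_Q,X\rangle|\le\omega_0$. Lemma 4.2 gives $\|\nabla F(\hat x)\|\ge s/5$.

For the statement about rounds, use Instance J with $p=1$. A query in round $t$ is now a violation if it correlates by more than $\omega_0$ with some $a_n$, $n\ge t$. Its censored response retains $a_1,\dots,a_t$. The same argument applies with $M$ equal to the total query budget, and $a_Q$ remains hidden after fewer than $Q$ rounds. $\square$

## H Proofs of Theorem 4.6 and Corollary 4.7

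By Lemma 4.5, an algorithm with at most $Q/(4p)$ queries has $\mathbb E\|\nabla F(\hat x)\|\ge s/10>\epsilon$ on average over $A$. The same therefore holds for some fixed $A$. Lemma 4.4 places this instance in the required class and gives
$$\frac Qp=\begin{cases}\Theta\big(R^{\min(\lambda_j,\kappa)+2\nu_j}\big)&\text{in Instance J},\\[2pt]
\Theta\big(R^{\min(\pi_{i-1},\kappa)+2(\lambda_j-\pi_i)}\big)&\text{in Instance V}.\end{cases}$$
Since $R=\Theta(1/\epsilon)$, maximizing over the instances and levels proves the $\Omega(\epsilon^{-\rho})$ bound. For rounds, take Instance J with the largest $\lambda_j$, so that $Q=\Theta(\epsilon^{-\kappa})$. This proves Theorem 4.6.

Together with Theorem 3.7, it gives the minimax rate $\Theta(\epsilon^{-\rho})$. Without Assumption 3.4, every term of $\rho_V$ satisfies
$$\pi_{i-1}+2\lambda_j-2\pi_i<2\lambda_j\le\lambda_j+2\nu_j$$
by (2). Hence
$$\rho=\max_j(\lambda_j+2\nu_j)=3\pi_T+\max_j(1-3\gamma_j)\pi_{j-1}.$$

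Finally, if every $\gamma_i=0$, then $\rho_J=4$ and $\rho_V=3$ in both settings. In general, $\nu_j=1+\sum_{l\ne j}\gamma_l\pi_{l-1}$. If some $\gamma_l>0$, then any $j\ne l$ has $\nu_j>1$, and so $\rho\ge2+2\nu_j>4$. $\square$
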